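# A Short Correctness Proof for Linear Support in Multi-Objective Coordination Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Variable elimination linear support* (VELS), due to Roijers, Whiteson and Oliehoek, solves a multi-objective coordination graph through a sequence of single-objective problems. Their main theorem says that VELS with zero tolerance terminates with a *convex coverage set* (CCS), which contains an optimal payoff vector for every linear weighting of the objectives. Their proof imports a theorem of Cheng, and the proofs we know for related algorithms import the representation theory of polyhedra. We give a short proof that imports neither. It selects one lexicographically greatest point and shows that, if the output were wrong, this point would still be in the algorithm's queue. Ties and any number of objectives are allowed. With ties, the output is a CCS but need not list every tied vector, and we show that each omitted optimal vector ties at a weight that VELS tested. For nonnegative payoffs, the same argument gives the anytime error bound.

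**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]

**General Terms:** Algorithms, Theory

**Keywords:** Convex coverage sets, linear support, coordination graphs

## 1. INTRODUCTION

A team of agents must often plan for several objectives before it learns how they will be weighted. When each payoff term involves only a few agents, the problem is a *multi-objective coordination graph* (MO-CoG). If the weighting is linear, the team can prepare by computing a *convex coverage set* (CCS), from which it can pick an optimal joint action once the weights are revealed.

Roijers, Whiteson and Oliehoek [10, 11] introduced *variable elimination linear support* (VELS) for this task. VELS keeps a queue of corners of its current value function and solves a single-objective problem at the most promising one. The same use of corners appears in later work on reinforcement learning [1].

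The main theorem about VELS [10, Theorem 2] is its correctness at tolerance $\varepsilon=0$. The difficulty is to pass from finitely many tested weights to all weights. The original proof delegates this step to Cheng's theorem [3], which locates the largest error at a corner. Proofs for the closely related Benson-type algorithms [4, 8, 9] instead recover a polyhedron from its vertices or its facets.

In this paper, we show that it is enough to follow a single point. If some vector improves on the current set, we take the point where it improves most, breaking ties lexicographically. This point is not a midpoint, so it is a corner, so it was once offered to the queue. No rule of the algorithm can have disposed of it. Lexicographic tie-breaking is a classical device (see Section 4.3). Our contribution is a complete analysis of VELS in which it does all the geometric work.

The proof assumes exact arithmetic and makes no general position assumption. It also settles what happens to tied vectors, where the wording of [10] needs a correction. Applied to a rescaled vector, it gives the anytime bound of [10] for nonnegative payoffs.

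## 2. BACKGROUND

We first fix notation and recall the single-objective solver.

### 2.1 MO-CoGs

A MO-CoG has finitely many agents, each with a finite nonempty action set. A joint action $\mathbf a$ earns $\mathbf u(\mathbf a)=\sum_e\mathbf u^e(\mathbf a_e)\in\mathbb R^d$, where each term depends on a subset of the agents. Let $\mathcal V$ be the finite set of these payoff vectors. Weights range over the simplex

$$\Lambda=\Big\{\mathbf w\in\mathbb R^d: w_i\ge0 \text{ for all } i,\ \sum_i w_i=1\Big\}.$$

For nonempty $S\subseteq\mathcal V$, put $u^*_S(\mathbf w)=\max_{\mathbf v\in S}\mathbf w\cdot\mathbf v$. A vector $\mathbf u\in\mathcal V$ is *optimal at* $\mathbf w$ if $\mathbf w\cdot\mathbf u=u^*_{\mathcal V}(\mathbf w)$. Let $\mathcal V^*$ be the set of vectors that are optimal at some weight.

**Definition 1.** A *CCS* is a set $S\subseteq\mathcal V^*$ with $u^*_S=u^*_{\mathcal V}$ on $\Lambda$.

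This is the usage of the journal article [11]. The conference paper [10] calls $\mathcal V^*$ itself "the CCS". If each member of $\mathcal V^*$ is the unique optimum at some weight, then $\mathcal V^*$ is the only CCS and the two usages agree. Section 4.1 addresses both.

### 2.2 Methods

Given $\mathbf w$, *variable elimination* (VE) [7] maximizes $\sum_e\mathbf w\cdot\mathbf u^e(\mathbf a_e)$. It removes one agent at a time, replacing the terms that involve that agent by the maximum of their sum over the agent's actions. Each step preserves the overall maximum, and retracing the steps yields a maximizing joint action. We use only the conclusion: $\mathtt{VE}(\mathbf w)$ returns a member of $\mathcal V$ that is optimal at $\mathbf w$, with ties broken arbitrarily.

## 3. LINEAR SUPPORT FOR MO-COGS

We now restate the algorithm of [10]. For $S\subseteq\mathcal V$, the region on or above $u^*_S$ is

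$$P_S=\{(\mathbf w,t)\in\Lambda\times\mathbb R:\ t\ge\mathbf w\cdot\mathbf v\ \text{ for all }\mathbf v\in S\}.$$

**Definition 2.** A *corner* of $S$ is a vertex of $P_S$, that is, a point $\mathbf x\in P_S$ such that no $\mathbf z\ne\mathbf 0$ has both $\mathbf x+\mathbf z$ and $\mathbf x-\mathbf z$ in $P_S$. Its weight component is a *corner weight*.

Taking $\mathbf z$ vertical shows that $\emptyset$ has no corners, and that every corner $(\mathbf c,s)$ has $s=u^*_S(\mathbf c)$. The corners are finite in number because each is determined by the inequalities tight at it. Indeed, if $\mathbf x\neq\mathbf x'$ in $P_S$ have the same tight inequalities, then $\mathbf x\pm\delta(\mathbf x'-\mathbf x)\in P_S$ for small $\delta>0$.

**Algorithm 1: VELS with tolerance $\varepsilon\ge 0$** [10]

```
 1  S ← ∅;  W ← ∅
 2  Q ← {(e, −∞) : e a unit coordinate vector}, all with priority ∞
 3  while Q ≠ ∅:
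 4      pop an entry (w, t) of highest priority;  u ← VE(w)
 5      if u ∉ S:
 6          delete from Q every (c, s) with c·u > s
 7          N ← the corners of S ∪ {u} that are not corners of S
 8          S ← S ∪ {u}
 9          for each (c, s) in N:
10              h ← sup{ c·y : y ∈ R^d, w'·y ≤ u*_S(w') for all w' ∈ W }
11              if 1 − s/h > ε: add (c, s) to Q with priority 1 − s/h
12              else: reject (c, s)
13      W ← W ∪ {w}
14  return S
```

We store each corner weight together with its value, and call the members of $\mathcal W$ (`W` in the listing) *tested* weights. The algorithm in [10] can also be interrupted between iterations. Theorem 2 covers that case.

On line 11, the quantity $1-s/h$ means $1$ if $h=\infty$ and $0$ if $h=0$. For nonnegative payoffs we have $0\le s\le h$, so at $\varepsilon=0$ the test is simply $h>s$: an improvement is still possible. At $\varepsilon=0$ we allow payoffs of either sign and use the test in this form, as the proof in [10] does. The priorities then play no role in correctness.

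## 4. ANALYSIS

We prove correctness and the anytime bound, count the calls to VE, and compare the argument with earlier ones.

### 4.1 Correctness

Say that $\mathbf y\in\mathbb R^d$ *beats* $S$ if $\mathbf w\cdot\mathbf y>u^*_S(\mathbf w)$ for some $\mathbf w\in\Lambda$. Call $\mathbf y$ *consistent* if $\mathbf w\cdot\mathbf y\le u^*_S(\mathbf w)$ for every tested $\mathbf w$. Thus line 10 optimizes over the consistent vectors.

Once a weight is tested, $u^*_S$ equals $u^*_{\mathcal V}$ there for the rest of the run. Hence every member of $\mathcal V$ is always consistent, and a vector that is consistent now was consistent at all earlier times. In particular, whenever line 10 has computed $h$ for a corner $(\mathbf c,s)$,

$$\mathbf c\cdot\mathbf y\le h\qquad\text{for every currently consistent }\mathbf y. \tag{1}$$

**LEMMA 1.** *Suppose that, at the end of an iteration, a consistent vector $\mathbf y$ beats $S$. Then some corner $(\mathbf c,s)$ of $S$ with $s<\mathbf c\cdot\mathbf y$ is in $Q$ or has been rejected.*

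PROOF. Order the points $(\mathbf w,t)\in\mathbb R^{d+1}$ lexicographically by the key

$$(\mathbf w\cdot\mathbf y-t,\ w_1,\dots,w_d).$$

The part of $P_S$ with $t\le\mathbf w\cdot\mathbf y$ is nonempty and compact, so maximizing the entries of the key in turn gives a greatest point $\mathbf x=(\mathbf c,s)$ of $P_S$. Since $\mathbf y$ beats $S$, we have $s<\mathbf c\cdot\mathbf y$. The key is linear and injective, so for any $\mathbf z\ne\mathbf 0$ one of $\mathbf x\pm\mathbf z$ is greater than $\mathbf x$ and hence lies outside $P_S$. Thus $\mathbf x$ is a corner of $S$.

As $\emptyset$ has no corners, $\mathbf x$ belonged to $N$ in some iteration, where it was rejected or entered $Q$. It has not been deleted, because $\mathbf c\cdot\mathbf u\le s$ for all $\mathbf u\in S$. It has not been popped, because then $\mathbf c$ would be tested and consistency would give $\mathbf c\cdot\mathbf y\le u^*_S(\mathbf c)=s$. □

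**THEOREM 1.** *With $\varepsilon=0$, VELS terminates and returns a CCS. Moreover, every member of $\mathcal V^*$ is optimal at a tested weight. In particular, $S=\mathcal V^*$ if the optimal payoff vector is unique at each tested weight.*

PROOF. Each iteration pops an entry. Entries are added, finitely many at a time, only when $S$ grows, which happens at most $|\mathcal V|$ times. So VELS stops, with $Q$ empty. Also $S\subseteq\mathcal V^*$, since VE returns only optimal vectors.

If a consistent $\mathbf y$ beat the final $S$, then Lemma 1 and (1) would give a rejected corner with $s<\mathbf c\cdot\mathbf y\le h$. But a corner with $s<h$ is not rejected. So no consistent vector beats $S$. This includes every member of $\mathcal V$, and hence $S$ is a CCS.

For the additional claim, suppose $\mathbf u\in\mathcal V$ is optimal at no tested weight. Since $\mathcal W$ is finite, $\mathbf u+(\delta,\dots,\delta)$ is consistent for some $\delta>0$. It does not beat $S$, so $\mathbf w\cdot\mathbf u+\delta\le u^*_S(\mathbf w)$ throughout $\Lambda$, and $\mathbf u\notin\mathcal V^*$. □

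This proves Theorem 2 of [10]. If that theorem is read as asserting $S=\mathcal V^*$ even in the presence of ties, it is false. Take one agent with payoff vectors $(4,1)$, $(3,2)$, $(2,3)$ and $(1,4)$. All four are optimal at $(\frac12,\frac12)$. VELS finds the outer two at the ends of the simplex and then tests $(\frac12,\frac12)$ once. No answer there creates a new corner, so VELS returns at most three vectors, however VE breaks ties.

We turn to early stopping and positive tolerance. Because the error is now relative, we assume nonnegative payoffs.

**Definition 3.** An *$\eta$-CCS* is a set $S\subseteq\mathcal V^*$ with $u^*_S\ge(1-\eta)\,u^*_{\mathcal V}$ on $\Lambda$.

**THEOREM 2.** *Let $\mathcal V\subseteq\mathbb R^d_{\ge0}$ and $\varepsilon\ge0$. At the end of any iteration, $S$ is an $\eta$-CCS, where $\eta$ is the highest priority in $Q$, or $\varepsilon$ if $Q$ is empty.*

PROOF. By line 11, $\eta\ge\varepsilon$. The claim is trivial if $\eta\ge1$, so let $\eta<1$. If the claim fails, then $\mathbf y=(1-\eta)\mathbf u$ beats $S$ for some $\mathbf u\in\mathcal V$. This $\mathbf y$ is consistent because $\mathbf y\le\mathbf u$ coordinatewise. Lemma 1, with (1) applied to $\mathbf u$, gives a queued or rejected corner satisfying

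$$0\le s<(1-\eta)\,\mathbf c\cdot\mathbf u\le(1-\eta)\,h.$$

Then $1-s/h>\eta$, which is impossible for both queued and rejected corners. □

**COROLLARY 1.** *For nonnegative payoffs and any $\varepsilon\ge0$, VELS terminates and returns an $\varepsilon$-CCS.*

PROOF. The termination argument in Theorem 1 does not depend on $\varepsilon$. Apply Theorem 2 with $Q$ empty. □

These are Theorem 3 and Corollary 1 of [10], with the sign assumption made explicit. Each priority is the one computed when its entry was inserted, so priorities never need to be refreshed.

### 4.2 Complexity

For completeness, we give the count of VE calls behind Theorems 4 and 6 of [10]. The division into two kinds of call is taken from that paper.

**THEOREM 3.** *If Algorithm 1 returns $S$ and $S$ has $k$ corners, then it called VE at most $|S|+k$ times. For $\varepsilon=0$, $k$ is the number of corner weights of $u^*_{\mathcal V}$.*

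PROOF. The polyhedron only shrinks, so a corner remains a corner until it leaves the polyhedron, and then it never returns. Hence no point belongs to $N$ twice.

Exactly $|S|$ calls add a vector. Consider any other call, with popped entry $(\mathbf w,t)$ and answer $\mathbf u$. The initial entries are gone after the first iteration, so $(\mathbf w,t)$ entered $Q$ as a corner. It was not deleted and $\mathbf u$ is already known, so $t\ge\mathbf w\cdot\mathbf u=u^*_{\mathcal V}(\mathbf w)$. It therefore never leaves the polyhedron and is a corner of the final $S$. Distinct such calls give distinct corners. Finally, for $\varepsilon=0$, Theorem 1 gives $P_S=P_{\mathcal V}$. □

### 4.3 Comparison to Alternative Proofs

The original proof [10] combines an invariant about all current corners with Cheng's theorem [3], which it cites. The usual proof of that theorem divides the simplex into regions on which $u^*_S$ is linear. It then uses the fact that a convex function on a polytope is maximized at a vertex, and identifies the vertices of the regions with corner weights.

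The closest other work concerns Benson-type algorithms, such as the dual method of Ehrgott, Löhne and Shao [6]. The shortest correctness arguments we know are the following.

- Csirmaz [4, Theorems 5 and 6] argues that an approximating polytope larger than its target has a vertex outside the target. This takes as known that a polytope is the convex hull of its vertices. Unbounded polyhedra are handled by adding points at infinity.
- Nemesch, Ruzika, Thielen and Wittmann [8, Theorem 1] write a point of a facet as a convex combination of the facet's vertices, and average.
- The same authors [9, Theorem 3] use the dual fact that a full-dimensional polyhedron given by generators is the intersection of its facet halfspaces.

These arguments are brief on the page because each takes a form of the Minkowski–Weyl theorem as given. They also concern algorithms that check every surviving vertex or facet, whereas VELS rejects some corners without testing them.

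The proof in Section 4.1 is of similar length and has no such theorem beneath it. It needs no regions, facets, convex hull representations or duality. Its only fact from analysis is that a continuous function attains its maximum on a nonempty compact set. This is the sense in which it is simpler.

That a lexicographic optimum is a vertex is well known. It is used in incremental linear programming [5, Chapter 4], and by Csirmaz [4, Algorithm 3] to select vertices of a convex hull. The first paragraph of the proof of Lemma 1 uses it to prove directly the one case we need of the principle that linear programs have optimal vertices [2, Chapter 2]. Rescaling the target to obtain a multiplicative guarantee, as in Theorem 2, also appears in [8, 9].

## 5. DISCUSSION & CONCLUSIONS

We proved the correctness of VELS by following one corner through the queue. The same lemma accounts for tied optimal vectors and, for nonnegative payoffs, gives the anytime bound.

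The coordination graph entered only through the finiteness of $\mathcal V$ and the exactness of VE. The results therefore hold for optimistic linear support with any exact solver over a finite set of payoff vectors. The proofs also never use the order in which entries are popped, so that order can be chosen for speed alone.
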